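# Near minimizers of the Mumford–Shah functional in nearly linear time in every dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the global minimization of the Mumford–Shah functional [16]

$$\mathcal M(u)=\int_\Omega|u-f|^2+\alpha\int_\Omega|\nabla u|^2+\beta\,\mathcal H(J_u),\qquad u\in \mathrm{SBV}(\Omega), \tag{1}$$

on $\Omega=(0,n)^d$, $d\ge2$. Here $\mathcal H$ is the $(d-1)$-dimensional Hausdorff measure and $J_u$ is the jump set of $u$. The datum $f$ is an *image*: it takes values in $[0,1]$ and is constant on each of the $n^d$ unit cubes (pixels). We allow $\alpha=\infty$, which means that $\nabla u=0$.

Cohen, DeVore, Petrushev and Xu [12] for $d=2$, and Wojtaszczyk [17] for all $d\geq2$, proved that Haar thresholding minimizes the convex functional $\|u-f\|_p^p+t|u|_{\mathrm{BV}}$, $p=d/(d-1)$, up to a constant factor. Section 7 of [17] points to a connection with the free discontinuity problems of Ambrosio [2], of which (1) is the model case. We show that a dyadic method minimizes the non-convex functional (1) up to a factor arbitrarily close to one. Its cost exceeds that of thresholding only by logarithmic factors.

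Our main result is Theorem 4. For every $d\ge 2$ and $\varepsilon>0$ it gives a randomized algorithm which, for every image and all $1\le\alpha\le\infty$, $\beta\ge1$, returns a function $u$ with

$$\mathbb E\,\mathcal M(u)\le(1+\varepsilon)\inf\mathcal M$$

after at most $Cn^d(\log n)^C$ operations on real numbers. The constant $C$ depends only on $d$ and $\varepsilon$. Smaller values of $\alpha$ and $\beta$ are handled by subdividing the pixels. The constant, and a finite table used by the algorithm, come from compactness arguments, so no practical efficiency is claimed.

The classical approximations of (1), such as [4], converge variationally but remain non-convex. For the piecewise constant problem with a prescribed finite set of values, the factor 2 is available on graphs [8], [14], and a continuous counterpart is proved in [15]. With a general operator in the first term, the discrete problem is NP-hard [1]. We know of no published polynomial time algorithm for (1) with a factor arbitrarily close to one, even for $d=2$ and $\alpha=\infty$.

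We use dynamic programming on a random dyadic subdivision, as introduced by Arora [5] for curves. For hypersurfaces this meets an obstacle. Describing a partition on the faces of the cubes with relative resolution $\delta$ costs a fraction $\delta$ of its perimeter on each of about $\log n$ levels. This suggests $\delta\sim1/\log n$ and at least $\exp(c\delta^{2-d})$ descriptions of a face, which is not even polynomial when $d\ge4$. The same logarithm keeps the Haar coefficients of BV functions out of $\ell_1$.

Theorem 2 removes this logarithm. From the energy measure of a rough solution we build nested cells for which the approximation errors of another partition are summable over the scales, except where the rough solution carries almost no energy. In those places the datum is nearly constant and a finite table suffices. So $\delta$ can be independent of $n$. Section 6 applies this to piecewise constant functions, and Section 7 deals with the gradient term.

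## 2 Basic properties of partitions

We write $X\lesssim Y$ or $X\le CY$ when the constant depends only on $d$. Constants $C_\varepsilon$ may also depend on $\varepsilon$. A *scale* is an integer power of 2, and logarithms are to base 2. In the proofs $\varepsilon$ is a scale, small in terms of $d$. The total mass of a measure is $|\mu|$. Balls are open, $tB$ is a concentric dilate of $B$, and $Q^\circ$ is the interior of $Q$. For SBV, traces, slicing and the co-area formula we refer to [3].

Put $\nu_v=\mathcal H|J_v$. Let $v\in\mathrm{SBV}$ on a convex set or a torus, and let $y\in\mathbb R^d$. The set of $x$ for which the segment $[x,x+y]$ meets $J_v$ has measure at most $|y||\nu_v|$. On almost every other such segment $v$ is absolutely continuous. Hence

$$\int\min\big(|v(x+y)-v(x)|^2,t^2\big)\,dx\le|y|^2\int|\nabla v|^2+t^2|y||\nu_v|. \tag{2}$$

A *gap* of $v$ is an interval between two consecutive jumps of $v$ on a line.

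A *partition* is a function with finitely many real values whose level sets have locally finite perimeter. If $a$ is its most frequent value on a cube $Q$ of side $\ell$, then

$$\begin{aligned}|Q\cap\{v\ne a\}|&\lesssim\min\big(\ell\,\nu_v(Q^\circ),\ \nu_v(Q^\circ)^{d/(d-1)}\big),\\ \mathcal H(\partial Q\cap\{v\ne a\})&\lesssim\nu_v(Q^\circ).\end{aligned} \tag{3}$$

Boundary values are inner traces unless we say otherwise. These estimates follow by summing the relative isoperimetric and trace inequalities (see [17, Lemma 9 and Proposition 10]) over the other level sets. They also hold for balls and for boxes of bounded eccentricity.

We need two known facts, from [3, Section 4.4] and [9] respectively.

**Theorem 1.** *Let $G$ be an open cube or ball.*

1. *Number the level sets of each partition of $G$ by decreasing volume, so that it becomes a map into $\mathbb N$. The partitions with $\nu_v(G)\le M$ are relatively compact for the distance $|\{v\ne v'\}|$, where limits may have infinitely many level sets. For open $G'\subset G$ the quantity $\nu_v(G')$ is lower semicontinuous.*
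2. *Every partition $v$ of a cube $G$ with $\nu_v(G)<\infty$ is a limit in this distance of partitions $v_j$ with the same values, polyhedral level sets, and $\nu_{v_j}(G)\to\nu_v(G)$.*

For $t>0$ we use the random quantizer $q(y)=t\lfloor y/t+\xi\rfloor$, with $\xi$ uniform in $[\frac14,\frac34]$. It vanishes for $|y|<t/4$ and satisfies

$$|q(y)-y|\le\min(t,3|y|),\qquad \mathbb P\big(q(y)\ne q(y')\big)\le2|y-y'|/t. \tag{4}$$

For bounded $v\in\mathrm{SBV}$ the co-area formula gives

$$\mathbb E\,\mathcal H(J_{q(v)}\setminus J_v)\le\frac2t\int_{\{|v|\ge t/4\}}|\nabla v|. \tag{5}$$

*Time* means the number of arithmetic operations, square roots, comparisons and uniform random choices of real numbers. Integer parts will be needed only for numbers of polynomial size, and can be found by bisection.

## 3 Flat scales

We call $v$ *$\theta$-flat at $(x,r)$* if there are a half-space $H$ and numbers $a,a'$, possibly equal, such that $v$ differs from $a\mathbf 1_H+a'\mathbf 1_{\mathbb R^d\setminus H}$ on a subset of $B(x,r)$ of measure at most $\theta r^d$. Let $F_\theta(r)$ be the set of $x$ where this fails.

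The next proposition is a Euclidean version, for partitions, of the monotonicity argument of Cheeger, Kleiner and Naor [11].

**Proposition 1.** *Let $v$ be a partition of $\mathbb R^d$ with $|\nu_v|<\infty$, and let $\mu$ be a measure. Suppose that $\nu_v$ and $\mu$ both give mass at most $Mr^{d-1}$ to every ball of radius $r$. Then, summing over all scales,*

$$\sum_r r^{-1}|F_\theta(r)|+\sum_r\mu(F_\theta(r))\le C(d,M,\theta)\,|\nu_v|.$$

*Proof.* Let $\omega(x,r)$ be the total length of the gaps contained in $B(x,r)$, integrated over all lines with respect to the invariant measure. A gap of length $s$ contributes only when $s\le 2r$, and only for $x$ in a set of measure $\lesssim r^d$. Since $\sum_{r\ge s/2}s/r\le4$, Crofton's formula gives

$$\sum_r r^{-d-1}\int\omega(x,r)\,dx\lesssim|\nu_v|.$$

For the first sum it therefore suffices to show that $\omega(x,r)\ge c(d,M,\theta)r^d$ on $F_\theta(r)$.

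Suppose not. Rescaling and using Theorem 1, we get a convergent sequence of partitions of the unit ball which are not $\theta$-flat and for which $\omega\to0$. On each chord, a partition agrees outside its gaps with a function having at most one jump. So the limit has at most one jump on almost every chord.

Let $P$ be a level set of the limit, or the complement of one. For almost all $(x',y',s)\in P\times P\times(0,1)$ we have $(1-s)x'+sy'\in P$. By continuity in measure, this holds for each $s$ and almost all $(x',y')$. Taking $x',y'$ uniformly in small balls around two density points, we see that the density points of $P$ form a convex set.

Separating a level set from its complement, we conclude that each nontrivial level set is a cap cut off by a hyperplane. On the opposite cap, the limit is constant along almost every line that meets the first cap. Near each point these lines have an open set of directions, so the limit is constant on the opposite cap. This contradicts the failure of flatness along the sequence.

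Finally, $x\in F_\theta(r)$ implies $B(x,r)\subset F_{2^{-d}\theta}(2r)$. By Fubini's theorem $\mu(F_\theta(r))\lesssim Mr^{-1}|F_{2^{-d}\theta}(2r)|$, which bounds the second sum. $\square$

## 4 Cells adapted to a measure

Fix a finite measure $\mu$, a number $\eta>0$ and a smallest scale $h$. Put $K=6d$ and $D=100K$, and let $A$ be the least scale with $A\ge10D$. Every point is within $\ell/2$ of the lattice $\Gamma_\ell=(\ell/d)\mathbb Z^d$. Call $y\in\Gamma_\ell$ *heavy* if

$$\mu\big(y+[-6\ell,6\ell]^d\big)>\eta\ell^{d-1}.$$

For scales $\ell\ge h$ we define the *anchor* $z_\ell(x)\in\Gamma_\ell$ of a point $x$, breaking ties lexicographically. Let $z_h(x)$ be the point of $\Gamma_h$ nearest to $x$. Given $z=z_\ell(x)$, let $y$ be the nearest heavy point of $\Gamma_\ell$. If $y$ exists and $0<|z-y|\le4D\ell$, put

$$z^*=z+D\ell\,\frac{z-y}{|z-y|}.$$

Otherwise put $z^*=z$. Let $z_{2\ell}(x)$ be the point of $\Gamma_{2\ell}$ nearest to $z^*$.

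Then $|z_\ell(x)-x|\le(D+1)\ell$, and the level sets of the maps $z_\ell$ form a nested system of cells. The rule resembles the choice of stencils away from singularities in ENO schemes [13].

Let $\theta$ and $c_0$ be small constants depending only on $d$. Given a partition $v$, call $z\in\Gamma_\ell$ *$a$-pure* (at scale $\ell$) if

$$|B(z,10K\ell)\cap\{v\ne a\}|\le\theta\ell^d.$$

This holds for at most one $a$. Call a ball $B(y,\ell)$ with $y\in\Gamma_\ell$, $\ell\ge h$, *exposed* if $y$ is not heavy and $\nu_v(B(y,\ell))\ge c_0\ell^{d-1}$.

**Theorem 2.** *Let $v$ and $\mu$ satisfy the assumptions of Proposition 1. There are sets $Y_r$, indexed by the scales $r\ge h$, with*

$$\sum_r r^{-1}|Y_r|\le C(d,M,\eta)\big(|\mu|+|\nu_v|\big) \tag{6}$$

*and the following property. The anchor $z_\ell(x)$ is $v(x)$-pure unless, for some $r\le\ell$, either $x\in Y_r$ or $x\in AB$ for an exposed ball $B$ of radius $r$.*

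Note that the anchors do not depend on $v$, and that the constant does not depend on $h$.

*Proof.* In this proof "flat" means $\theta A^{-d}$-flat. We use several times that a half-space which meets $\frac9{10}B$ occupies a fixed portion of the ball $B$.

If $z_h(x)$ is not $v(x)$-pure, then $v\ne v(x)$ on a subset of $B(x,11Kh)$ of measure greater than $\theta h^d$. By slicing, such $x$ form a set of measure $\lesssim h|\nu_v|$. We put them into $Y_h$.

Now let $z=z_r(x)$ be $a$-pure. We show that $z'=z_{2r}(x)$ is $a$-pure, with three exceptions.

The first exception is that $v$ is not flat at $(z,Ar)$. Then $x\in F_{\theta(2A)^{-d}}(2Ar)$. We put these points into $Y_r$, and Proposition 1 bounds their contribution to (6).

Otherwise $v$ agrees on $B(z,Ar)$, up to measure $\theta r^d$, with a function $\varphi$ constant on each side of a hyperplane $\Pi$. Purity forces $\varphi=a$ on $B(z,9Kr)$. If $\varphi=a$ on $B(z,3Dr)$, then $z'$ is $a$-pure, because this ball contains $B(z',20Kr)$. So assume that $\Pi$ separates two different values and that

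$$9Kr\le p:=\operatorname{dist}(z,\Pi)<3Dr.$$

Let $y_0\in\Gamma_r$ be nearest to the projection of $z$ onto $\Pi$. Both values occupy a fixed portion of $B(y_0,r)$, so $\nu_v(B(y_0,r))\ge c_0r^{d-1}$ by (3). The second exception is that $y_0$ is not heavy. Then $B=B(y_0,r)$ is exposed and $x\in AB$.

The third exception is that some heavy point $y$ has $|y-z|\le4Dr$ and $\operatorname{dist}(y,\Pi)>2Kr$. We call such a point *stray*, and we put $B(y,Ar)$, which contains $x$, into $Y_r$.

If no exception occurs, the heavy point $y$ nearest to $z$ satisfies $|y-z|\le p+r$ and lies within $2Kr$ of $\Pi$. The component of $(z-y)/|z-y|$ along the normal pointing from $\Pi$ towards $z$ is at least

$$\frac{p-2Kr}{p+r}\ge\frac12 .$$

So $z'$ lies on the same side of $\Pi$ as $z$, at distance at least $p+Dr/2-r>20Kr$ from $\Pi$. Thus $z'$ is $a$-pure.

It remains to count the stray points. Put

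$$o(\zeta,r)=r^{-d}\min_a|B(\zeta,r)\cap\{v\ne a\}|.$$

Let $y\in\Gamma_r$ be stray and $\zeta\in B(y,Kr)$. Then $B(\zeta,r)$ lies on one side of $\Pi$, while $B(\zeta,Ar)$ contains $B(y_0,r)$. For small $\theta$ this gives

$$o(\zeta,r)\le\theta<o(\zeta,Ar). \tag{7}$$

On the other hand, if $o(\zeta,s)\le\theta$ and $v$ is flat at $(\zeta,s)$, then the approximating function is constant on $B(\zeta,s/2)$, and so $o(\zeta,s/2)\le\theta$. Thus, as the scale decreases, $o(\zeta,\cdot)$ can rise above $\theta$ only at a scale which is not flat. Between two falls there is a rise, and each fall accounts for at most $\log A$ scales satisfying (7). So (7) holds for $\lesssim1+m(\zeta)$ scales, where $m(\zeta)$ is the number of scales at which $v$ is not flat at $\zeta$.

Stray points are heavy, and for fixed $r$ the balls $B(y,Kr)$ have bounded overlap. Therefore

$$\sum_r r^{d-1}\#\{y\in\Gamma_r\text{ stray}\}\lesssim\eta^{-1}\int(1+m)\,d\mu .$$

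Proposition 1 bounds $\int m\,d\mu$, and (6) follows. $\square$

## 5 Two discrete decompositions

Let $U=[0,L]^d$, where $L\ge2$ is a scale. The first lemma produces the growth condition required in Theorem 2. Removing the smallest dense regions first is a device used for the travelling salesman problem in [7].

**Lemma 2.** *Let $\mu_0$ be a measure on $U^\circ$ which gives mass at most $1/\varepsilon$ to each unit cube. There is a family $\mathcal S$ of proper dyadic subcubes of $U$, of side at least 2, such that*

$$\sum_{S\in\mathcal S}\mathcal H(\partial S)\lesssim\varepsilon|\mu_0|$$

*and the following holds. For $S\in\mathcal S\cup\{U\}$ let $O_S$ be the union of the members of $\mathcal S$ strictly contained in $S$. Then $\mu_S=\mu_0|(S\setminus O_S)+\mathcal H|\partial O_S$ gives mass $\lesssim\varepsilon^{-1}r^{d-1}$ to every ball of radius $r\ge1$.*

*Proof.* Go through the half-open dyadic cubes $R$ by increasing side $\ell(R)\ge1$. Let $R'$ range over the maximal subcubes of $R$ selected so far, and put

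$$m(R)=\mu_0\Big(R\setminus\bigcup R'\Big)+\sum\mathcal H(\partial R').$$

Select $R\ne U$ if $m(R)>\varepsilon^{-1}\ell(R)^{d-1}$. Summing over the selected cubes gives

$$\varepsilon^{-1}\sum\ell(S)^{d-1}\le|\mu_0|+2d\sum\ell(S)^{d-1},$$

which is the first claim.

Each child of $R$, selected or not, contributes at most $\varepsilon^{-1}(\ell(R)/2)^{d-1}$ to $m(R)$. So $m(R)\le2\varepsilon^{-1}\ell(R)^{d-1}$ for every $R$. For $R\subset S$ we have $\mu_S(R)\le m(R)+\mathcal H(\partial R)$. Covering a ball by boundedly many dyadic cubes gives the second claim. $\square$

The second lemma provides the finite table. Let $I=[-\frac12,\frac12]^d$ and $I_\sigma=(-\frac12-\sigma,\frac12+\sigma)^d$. We take $2I$ to be open.

**Lemma 3.** *For $0<\sigma<\frac12$ and $M>0$ there is a finite family $\mathcal P$ of subdivisions of $I$ into finitely many polyhedral sets of positive volume, with the following property. Let $v$ be a partition of $2I$ with $\nu=\nu_v$ and $\nu(2I)\le M$, and let $v^+$ be its outer trace on $\partial I$. Then there is a function $P$, constant on the parts of a member of $\mathcal P$, such that*

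$$|\{P=a\}\setminus\{v=a\}|\le\sigma|\{P=a\}|\ \text{ for all }a,\qquad|\{P\ne v\}|\le\sigma\nu(2I), \tag{8}$$

$$\nu_P(I^\circ)+\mathcal H(\partial I\cap\{P\ne v^+\})\le\nu(I)+2\nu(I_\sigma\setminus I)+\sigma\nu(2I). \tag{9}$$

*Proof.* We construct $P$ on $I_\sigma$. Suppose that its inner trace at $x\in\partial I$ differs from $v^+(x)$, and consider the outward normal segment of length $\sigma$ from $x$. Either $P$ jumps on it (possibly at $x$), or $v$ jumps in its interior, or $P\neq v$ along all of it. So (9) follows from

$$\nu_P(I_\sigma)+\sigma^{-1}|I_\sigma\cap\{P\ne v\}|\le\nu(I_\sigma)+\sigma\nu(2I). \tag{10}$$

If $\nu(2I)\le c$ for a small $c=c(d,\sigma)$, take for $P$ the most frequent value of $v$. Then (8) and (10) follow from (3).

For the remaining $v$ it is enough to obtain (8) and (10) with $\sigma c$ in place of $\sigma\nu(2I)$. By Theorem 1 it suffices to find, for each limit $v_0$ of such partitions, one polyhedral $P$ which works for all $v$ near $v_0$. Call a level set of $v_0$ *inner* if it has positive volume in $I$, and fix an inner set $G$. We make four changes, each small compared with the quantities fixed before it.

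1. Merge all but finitely many level sets into $G$.
2. Dilate by a factor $1+r$, so that the sets which are not inner miss $(1+r)I$.
3. Approximate on $I_\sigma$ by a polyhedral partition, using Theorem 1.
4. By Fubini's theorem choose $r'\in(0,r)$ so that the sets which are not inner meet the boundary of $(1+r')I$ in a small area. Inside that cube merge them into $G$.

The result $P$ has only inner level sets in $I$ and satisfies the first part of (8) for $v_0$ with $\sigma/2$ in place of $\sigma$. Both $|I_\sigma\cap\{P\ne v_0\}|$ and the excess of $\nu_P(I_\sigma)$ over $\nu_{v_0}(I_\sigma)$ are as small as we wish. By lower semicontinuity, the required inequalities hold for all $v$ near $v_0$, once each level set of $P$ is given the corresponding value of $v$. $\square$

## 6 Approximation by piecewise constant functions

Let $f:U\to[-1,1]$ be constant on unit cubes. Divide $\partial U$ into $(d-1)$-dimensional cubes of side $\varepsilon L$, called *tiles*, and let $b:\partial U\to[-1,1]$ be constant on tiles. For a partition $u$ put

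$$\mathcal E(u)=\int_U|u-f|^2+\nu_u(U^\circ)+\mathcal H(\partial U\cap\{u\ne b\}).$$

**Theorem 3.** *A randomized algorithm finds in time $C_\varepsilon L^d(\log L)^{C_\varepsilon}$ a partition $u$ with $\mathbb E\,\mathcal E(u)\le(1+C\varepsilon)\inf\mathcal E$. It is polyhedral, of complexity at most $C_\varepsilon$ in each unit cube, and $\|u\|_\infty\le\max(\|f\|_\infty,\|b\|_\infty)$.*

We first restrict the values. By *lists* we mean finite sets $\Lambda(x)\subset[-1,1]$ which are constant on unit cubes and contain 0 and the values of $b$. A partition is *admissible* if $v(x)\in\Lambda(x)$ almost everywhere.

**Lemma 4.** *In time $C_\varepsilon L^d(\log L)^C$ one can compute lists of size at most $C_\varepsilon\log L$ such that the infimum of $\mathcal E$ over admissible partitions is at most $(1+C\varepsilon)\inf\mathcal E$.*

*Proof.* Let $K_0=K_0(d,\varepsilon)$ be large. For a dyadic cube $R\subset U$ of side $\ell\ge1$, let $\Lambda_R$ consist of those multiples $a\in[-1,1]$ of $\varepsilon\ell^{-1/2}$ for which

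$$|R\cap\{|f-a|\le K_0\ell^{-1/2}\}|\ge\tfrac12\varepsilon^d|R|.$$

A point is counted for at most $2K_0/\varepsilon+1$ values of $a$, so $\#\Lambda_R\le C_\varepsilon$. These sets are found by sorting. Let $\Lambda(x)$ consist of 0, the values of $b$, and the elements of all $\Lambda_R$ with $x\in3R$.

Let $v$ be a partition. By truncation we may assume $|v|\le1$. Apply Lemma 2 to $|v-f|^2dx$ and cut the level sets of $v$ into the pieces $P=\{v=a\}\cap(S\setminus O_S)$. The cuts have area $\lesssim\varepsilon\mathcal E(v)$. We leave a piece unchanged if $a$ is a value of $b$. The traces of the other pieces on $\partial U$ are paid for in $\mathcal E(v)$, so their perimeters in $\mathbb R^d$ satisfy $\sum\operatorname{Per}P\lesssim\mathcal E(v)$.

Fix one of these pieces. As in the proof of the boxing inequality, let $R_1,R_2,\dots$ be the maximal dyadic subcubes of $U$, of sides $\ell_1\ge\ell_2\ge\dots\ge1$, in which $P$ has density at least $\varepsilon^d$. Lemma 2 gives $\int_{P\cap R_i}|f-a|^2\lesssim\varepsilon^{-1}\ell_i^{d-1}$. Round $a$ towards zero to a multiple $a_i$ of $\varepsilon\ell_i^{-1/2}$. By Chebyshev's inequality $a_i\in\Lambda_{R_i}$.

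If $R_1=U$, give $P$ the value $a_1$. The squared $L_2$ error is at most $\varepsilon^2|P|/L\lesssim\varepsilon^2\operatorname{Per}P$.

Otherwise each density is at most $2^d\varepsilon^d$, and the relative isoperimetric inequality gives $\varepsilon^{d-1}\sum\ell_i^{d-1}\lesssim\operatorname{Per}P$. A dyadic cube of side $\ell_i$ either lies in a larger $R_j$ or has density at most $2^d\varepsilon^d$. So we can choose successively concentric cubes $R_i\subset R_i'\subset3R_i$ such that $P\setminus\bigcup_{j<i}R_j'$ meets $R_i'$ in volume $\lesssim\varepsilon^d\ell_i^d$ and meets $\partial R_i'$ in area $\lesssim\varepsilon^d\ell_i^{d-1}$. Give its part in $R_i'$ the value $a_i$. The new jumps have area $\lesssim\varepsilon\operatorname{Per}P$, and the squared error is $\lesssim\varepsilon^2\operatorname{Per}P$.

The rest of $P$ lies in unit cubes where $P$ has density less than $\varepsilon^d$. By (3) its volume is $\lesssim\varepsilon\operatorname{Per}P$, and we give it the value 0.

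The new partition is admissible, and its boundary term has not increased. The Cauchy–Schwarz inequality completes the proof. $\square$

Next we solve the problem with the help of a rough solution $w$. For a union $O$ of unit cubes, let $\mathcal E^O$ denote $\mathcal E$ with the integral taken only over $U\setminus O$.

**Proposition 5.** *Let lists of size at most $k$ be given. Let $w$ be admissible, constant on unit cubes and zero on $O$. Suppose that*

$$\mu=\mathbf 1_{U\setminus O}|w-f|^2dx+\mathcal H|\big((J_w\cup\partial O)\cap U^\circ\big)$$

*gives mass $\lesssim\varepsilon^{-1}r^{d-1}$ to every ball of radius $r$. Then in time $C_\varepsilon k^{C_\varepsilon}L^d(\log L)^C$ one can find a partition $u$ with $|u|\le1$, polyhedral of complexity at most $C_\varepsilon$ in each unit cube, such that*

$$\mathbb E\,\mathcal E^O(u)\le(1+C\varepsilon)\min_{v\ \mathrm{admissible}}\mathcal E^O(v)+\varepsilon|\mu|.$$

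*Proof.* **The minimizer.** Extend partitions to $\mathbb R^d$ as follows. On the cube of side $\varepsilon L$ resting on a tile from outside, use the value of $b$ on that tile. Elsewhere outside $U$ use one fixed value of $b$. The two surface terms of $\mathcal E^O(v)$ then add up to $\nu_v(U)$. By compactness and lower semicontinuity the minimum is attained. Fix a minimizer $v$ and put $\nu=\nu_v$.

If $b$ is constant, there are no jumps outside $U$. Otherwise they have area $\lesssim L^{d-1}$, while (3) gives $\mathcal E^O(v)\gtrsim(\varepsilon L)^{d-1}$. Replacing $v$ by $w$ in $B\cap U$, for a ball $B$ of radius $r$, shows that $\nu(B\cap U)\le\mu(B)+Cr^{d-1}$. So there is $M=M(d,\varepsilon)$ such that

$$|\nu|\le M\mathcal E^O(v),\qquad\mu(B),\ \nu(B)\le Mr^{d-1}. \tag{11}$$

We now choose $\sigma$ small in terms of $\varepsilon$ and $M$, and take $\mathcal P$ from Lemma 3 for $\sigma$ and $CM$. Then we choose $\eta$ small in terms of these data, and finally a scale $\delta$ small in terms of everything else. All these choices depend only on $d$ and $\varepsilon$. Let $z_\ell$ be the anchors for $\mu$, $\eta$ and $h=\delta$.

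**The boxes.** Take $\omega$ uniform in $[-\varepsilon,\varepsilon]$ and apply the map $s\mapsto s+\omega\min(s,L-s)$ to each coordinate. The images of the closed dyadic cubes of side $\ell\in[1,L]$ are the *boxes of level $\ell$*. Their sides lie between $(1-\varepsilon)\ell$ and $(1+\varepsilon)\ell$. We define $Q_\sigma$, $2Q$ and the subdivisions of a box $Q$ by the diagonal affine map of $I$ onto $Q$.

For $0<j\ell\le L/2$, the image of $j\ell$ is uniform in $[(1-\varepsilon)j\ell,(1+\varepsilon)j\ell]$. The other half of $[0,L]$ is symmetric. Adding these densities, we find:

$$\text{the interior hyperplanes of level }\ell\text{ have expected density}\lesssim(\varepsilon\ell)^{-1}. \tag{12}$$

In particular, almost surely they carry no $\nu$-mass, and both traces of $v$ on them equal $v$.

**The algorithm.** Outside $U$ let $\Lambda(x)$ be the set of values of $b$. For a box $Q\ne U$ of level $\ell$ put

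$$\Lambda(Q)=\big\{a:\ |\{x\in2Q:a\in\Lambda(x)\}|\ge(\delta\ell)^d\big\}.$$

This set has $\lesssim k\delta^{-d}$ elements. A *state* of $Q$ is a function on $\partial Q$ which equals $b$ on $\partial U$ and elsewhere has the form $\varphi(z_{\delta\ell}(x))$, where $\varphi$ takes values in $\Lambda(Q)$. Only $\lesssim\delta^{-d}$ anchors occur, so there are at most $C_\varepsilon k^{C_\varepsilon}$ states. The only state of $U$ is $b$.

For each box $Q$ and each state $c$, beginning with level 1, we store the candidate $u$ with the least *cost*

$$\int_{Q\setminus O}|u-f|^2+\nu_u(Q^\circ)+\mathcal H(\partial Q\cap\{u\ne c\}).$$

Let $Q^\flat$ be the largest level set of the pair $(w,\mathbf 1_O)$ in $Q$. The candidates are:

1. if $Q\neq U$, the functions $P$ with values in $\Lambda(Q)$ which are constant on the parts of a member of $\mathcal P$;
2. if $Q\neq U$, the functions equal to such a $P$ on $Q^\flat$ and to $w$ on $Q\setminus Q^\flat$;
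3. if $\ell>1$, the functions obtained by choosing one stored function on each child of $Q$.

The output is the function stored for $U$. Every candidate and every state has bounded complexity in each unit cube, so a cost is computed in time $C_\varepsilon|Q|$. The anchors and the sets $\Lambda(Q)$ are computed level by level. This gives the stated time.

**A stopping rule.** The rest of the proof is analysis only. Consider only exposed balls of radius at most $L/2$. A box of level $\ell$ *stops* if it meets $3B$ for an exposed ball $B$ of radius $\ell$. In that case $\mu(Q)\le\eta\ell^{d-1}$. Let $\mathcal T$ be the tree of boxes with no stopping proper ancestor. Each of its leaves stops or has level 1.

Let $\mathcal B$ be the family of exposed balls that meet no larger exposed ball. If $B$ meets an exposed ball $B'$ of at least twice its radius, then $3B\subset3B'$. So a stopping leaf can only be stopped by a member of $\mathcal B$. The family $\mathcal B$ does not depend on $\omega$ and has bounded overlap. Writing $r_B$ for the radius of $B$, we get

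$$\sum_{\text{stopping leaves}}\ell^{d-1}\lesssim\sum_{B\in\mathcal B}r_B^{d-1}\lesssim|\nu|. \tag{13}$$

**The faces.** For $Q\in\mathcal T$, $Q\ne U$, define a state $c_Q$ by setting $\varphi(z)=a$ if $z$ is $a$-pure at scale $\delta\ell$, and $\varphi(z)=0$ if there is no such $a$. These values belong to $\Lambda(Q)$. Put $c_U=b$ and

$$e(Q)=\mathcal H\big(\partial Q\cap U^\circ\cap\{c_Q\ne v\}\big).$$

Let $V(Q)$ be the cost stored for $c_Q$. If $Q$ is not a leaf and $Q'$ runs over its children, the candidates of the third kind give

$$V(Q)\le e(Q)+\sum_{Q'}\big(V(Q')+e(Q')\big).$$

For a leaf let $W(Q)$ be the least cost of a candidate when $c$ is replaced by the outer trace of $v$. Then $V(Q)\le W(Q)+e(Q)$, and so

$$\mathcal E^O(u)=V(U)\le\sum_{\text{leaves}}W(Q)+3\sum_{Q\in\mathcal T}e(Q). \tag{14}$$

Let $r(y)$ be the largest radius of an exposed ball containing $y$, or 0 if there is none. Suppose that $Q\in\mathcal T$ has level $\ell$ and meets $AB$, where $B$ is exposed and $r_B\le\delta\ell$. Then $r(y)\le\ell$ for $y\in B$, since otherwise a proper ancestor of $Q$ would stop.

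Let $Z_\ell$ be the union of the balls $AB$ over all exposed $B$ with $r_B\le\delta\ell$ and $r(\cdot)\le\ell$ on $B$. Vitali's covering lemma gives disjoint balls $B_i$ of this kind with

$$|Z_\ell|\lesssim\sum_i r_{B_i}^d\lesssim\sum_ir_{B_i}\nu(B_i)\le\int_{\{r(y)\le\ell\}}\min(\delta\ell,r(y))\,d\nu(y).$$

Hence $\sum_\ell|Z_\ell|/\ell\lesssim\delta\log(1/\delta)|\nu|$.

By Theorem 2, the points counted in $e(Q)$ lie in $Z_\ell\cup\bigcup_{r\le\delta\ell}Y_r$. This set does not depend on $\omega$. So (12), (6) and (11) give, for small $\delta$,

$$\mathbb E\sum_{Q\in\mathcal T}e(Q)\le\frac C\varepsilon\Big(\delta\sum_r\frac{|Y_r|}r+\delta\log\frac1\delta\,|\nu|\Big)\le\frac\varepsilon3\big(\mathcal E^O(v)+|\mu|\big). \tag{15}$$

**The leaves.** On a leaf $Q$ of level $\ell$ take the function $P$ of Lemma 3. By (8) and the choice of $\delta$, its values are in $\Lambda(Q)$. We claim that

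$$\begin{aligned}W(Q)\le{}&(1+C\varepsilon)\Big(\int_{Q\setminus O}|v-f|^2+\nu(Q)\Big)\\&+C\big(\nu(Q_\sigma\setminus Q)+\sigma\nu(2Q)+\varepsilon^{-1}\eta\ell^{d-1}\big),\end{aligned} \tag{16}$$

where the term with $\eta$ is present only if $Q$ stops.

If $Q$ does not stop, then $\ell=1$. The candidate $P$ gives (16) by (8) and (9), because all values are bounded by 1.

If $Q$ stops, use the candidate of the second kind. By (3), its surface terms exceed those of $P$ by $\lesssim\mu(Q)\le\eta\ell^{d-1}$, and $|Q\setminus Q^\flat|\lesssim\eta|Q|$. Its integral over $Q\setminus Q^\flat$ is at most $\mu(Q)$. If $Q^\flat\subset O$, there is nothing more to estimate.

Otherwise $Q^\flat$ misses $O$, and $w$ equals a constant $a_0$ on it. Since $\eta$ is small compared with $\sigma$ times the least volume of a part in $\mathcal P$, (8) gives

$$|\{v=a\}\cap Q^\flat|\ge(1-2\sigma)|\{P=a\}|\quad\text{for all }a.$$

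So in $L_2(Q^\flat)$ we have $\|P-a_0\|\le(1+C\sigma)\|v-a_0\|$. We also have $\|f-a_0\|^2\le\mu(Q)$. The triangle inequality gives $\|P-f\|^2\le(1+C\varepsilon)\|v-f\|^2+C\varepsilon^{-1}\mu(Q)$, which proves (16).

It remains to add up (16). The first lines add up to at most $(1+C\varepsilon)\mathcal E^O(v)$. By (11), (13) and the bounded overlap of the sets $2Q$ of level 1, the last two terms contribute $\lesssim(\sigma M+\eta/\varepsilon)|\nu|$.

A point of $U\cap(Q_\sigma\setminus Q)$ is within $2\sigma\ell$ of an interior hyperplane of level $\ell$. By (12), a given point has this property with probability $\lesssim\sigma/\varepsilon$. We apply this in $CB$ for each $B\in\mathcal B$, and in all of $U$ for level 1. The expected contribution is $\lesssim\sigma M|\nu|/\varepsilon$.

Outside $U$, the set $Q_\sigma$ carries mass only if $b$ is not constant and $Q$ touches $\partial U$. That mass is $\lesssim\sigma\ell^{d-1}/\varepsilon$. The total is $\lesssim\sigma L^{d-1}/\varepsilon\lesssim\sigma\varepsilon^{-d}\mathcal E^O(v)$.

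For our choice of $\sigma$ and $\eta$ all these errors are at most $\varepsilon\mathcal E^O(v)$. Together with (14) and (15) this proves the proposition. $\square$

*Proof of Theorem 3.* Let $w$ be constant on unit cubes with $|w|\le1$, and put $\mu_0=|w-f|^2dx+\nu_w$ on $U^\circ$. Add $w(x)$ to the lists of Lemma 4 and apply Lemma 2 to $\mu_0$.

On each $S\in\mathcal S\cup\{U\}$ apply Proposition 5 with $O=O_S$ and the rough solution $w\mathbf 1_{S\setminus O_S}$. The boundary datum is $b$ for $S=U$ and 0 otherwise. The growth condition follows from Lemma 2 for $r\ge1$ and is automatic for $r<1$. Let $u$ equal the resulting function $u_S$ on $S\setminus O_S$.

Gluing the functions $u_S$ costs at most $\sum_{S\in\mathcal S}\mathcal H(\partial S)$. Conversely, an admissible $v$ gives the competitors $v\mathbf 1_{S\setminus O_S}$, whose energies add up to at most $\mathcal E(v)+2\sum_{S\in\mathcal S}\mathcal H(\partial S)$. Since $\sum|\mu_S|\lesssim|\mu_0|$, we obtain

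$$\mathbb E\,\mathcal E(u)\le(1+C\varepsilon)\inf\mathcal E+C\varepsilon|\mu_0|. \tag{17}$$

A point lies in $\lesssim\log L$ of the cubes $S$, so this takes the allowed time.

We iterate this step. Start with $w$ equal to the mean of $f$. Comparing with the most frequent value of any competitor and using (3), we have $|\mu_0|\lesssim L\inf\mathcal E$. Given $u$, choose $y$ uniformly in $[0,1)^d$, and let the next $w$ equal $u(z+y)$ on each unit cube $z+[0,1)^d$. By slicing, its measure satisfies $\mathbb E|\mu_0|\lesssim\mathcal E(u)$.

So by (17) the expected energies satisfy $x_{j+1}\le(1+C\varepsilon)\inf\mathcal E+C\varepsilon x_j$. After $C\log L$ rounds they are at most $(1+C\varepsilon)\inf\mathcal E$. A final truncation gives the bound on $\|u\|_\infty$ without increasing the energy. $\square$

## 7 Minimizing the Mumford–Shah functional

Replacing $u(x)$ and $f(x)$ by $(\kappa\beta)^{-1/2}u(x/\kappa)$ and $(\kappa\beta)^{-1/2}f(x/\kappa)$ turns (1) into a constant multiple of itself, with parameters $(\kappa^2\alpha,1)$. So we assume $\beta=1$ and write $\lambda=\sqrt\alpha$.

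We first work on the torus $\mathbb T=(\mathbb R/N\mathbb Z)^d$ with $\alpha<\infty$ and bounded $f$. By Ambrosio's theorem [2], [3] there is a minimizer $v$ with $\|v\|_\infty\le\|f\|_\infty$. Put $E=\mathcal M(v)$. The estimates for interpolants below are of the kind used for finite differences in [10].

**Proposition 6.** *Let $N$ be a scale. Among the $\varepsilon^{-6}$ largest scales $\rho\le\min(\varepsilon\lambda,N/2)$ there is one with the following property. Let $t_0=\varepsilon\sqrt\rho/\lambda$ and $t\in[t_0,2t_0]$. Divide $\mathbb T$ into cubical cells of side $\rho$ by a uniformly shifted grid. With probability at least $\frac12$ there are functions $g$ and $s$ such that:*

1. *on each cell $g$ is affine in each variable, $s$ is a partition with values in $t\mathbb Z$, and $|g|,|s|\lesssim\|f\|_\infty+t$;*
2. *on each face, either the two traces of $g$ coincide or the vertex values of both lie in $t\mathbb Z$;*
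3. *$\mathcal M(g+s)\le(1+C\varepsilon)E$, and the jumps of $s$ in the open cells within $\varepsilon\rho$ of their boundaries have area $\lesssim\varepsilon E$.*

*Proof.* Put $\vartheta=\varepsilon^4(\alpha\rho)^{-1/2}$ and $\psi=(|\nabla v|-\vartheta)_+$. Let $X$ be the union of the gaps of length at most $\rho$ on lines parallel to the axes. Summing geometric series over all scales $\rho$ gives

$$\sum_\rho\Big(\alpha\vartheta\int\psi+\frac{|X|}\rho\Big)\lesssim\alpha\int|\nabla v|^2+|\nu_v|\le E.$$

So for one of our scales the summand is $\lesssim\varepsilon^6E$. Since $\alpha\vartheta t\ge\varepsilon^5$, for this scale we have

$$\frac1t\int\psi\lesssim\varepsilon E,\qquad\frac{|X|}\rho\lesssim\varepsilon E,\qquad\frac{\rho\vartheta}t\le\varepsilon^3. \tag{18}$$

Below we use repeatedly that summing over the grid vertices and averaging over the shift amounts to taking $\rho^{-d}\int_{\mathbb T}$.

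Call a cell *broken* if $v$ jumps on one of its edges. Call a vertex *marked* if it belongs to a broken cell. The expected number of broken cells is $\lesssim\rho^{1-d}E$.

On broken cells put $g_0=g=0$. On the other cells let $g_0$ be the multi-affine interpolant of the vertex values of $v$. Let $g$ be the same interpolant with $v(z)$ replaced by $q(v(z))$ at the marked vertices. Put $s=q(v-g_0)$. Properties 1 and 2 are clear.

On an unbroken cell, $\partial_ig_0$ is a convex combination of the means of $\partial_iv$ over the edges in direction $i$. So Jensen's inequality gives $\mathbb E\int|\nabla g_0|^2\le\int|\nabla v|^2$. The function $g-g_0$ is bounded by $t$ and vanishes on cells without marked vertices. Hence $\mathbb E\,\alpha\int|\nabla(g-g_0)|^2\lesssim\alpha t^2E/\rho\lesssim\varepsilon^2E$.

On an unbroken cell, $|v(x)-g_0(x)|$ is at most the maximum of $|v(x)-v(z)|$ over its vertices $z$. Using (2), and counting the broken cells, we get

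$$\mathbb E\int\min(|v-g_0|^2,t^2)\lesssim(\rho^2/\alpha+t^2\rho)E\lesssim\rho^2E/\alpha.$$

With (4) this gives $\mathbb E\int|g+s-v|^2\lesssim\varepsilon^2E$. By the Cauchy–Schwarz inequality, the two integrals in $\mathcal M(g+s)$ exceed those in $\mathcal M(v)$ by $\lesssim\varepsilon E$ in expectation.

The same estimate shows that $G=\{|v-g_0|\ge t/4\}$ has $\mathbb E|G|\lesssim\varepsilon^{-2}\rho E$. We have $|\nabla v|\le\vartheta+\psi$. Likewise $|\nabla g_0|$ is at most $C\vartheta$ plus $C$ times the sum of the means of $\psi$ over the edges of the cell. Since $g_0$ does not depend on the quantizer, (5) and (18) bound the expected area of $J_s\setminus J_v$ in the open cells by

$$\frac Ct\Big(\vartheta\,\mathbb E|G|+\int\psi\Big)\lesssim\varepsilon E. \tag{19}$$

Almost surely $g+s$ has no jumps on faces between two broken or two unbroken cells. Let $x$ lie on a face $F$ between a broken and an unbroken cell. All vertices $z$ of $F$ are marked, and the two traces at $x$ are $q(v(x))$ and $g(x)+q(v(x)-g_0(x))$. They agree if $|v(x)-v(z)|<t/4$ and $q(v(x))=q(v(z))$ for all these $z$. By (4) they differ with probability $\lesssim t^{-1}\max_z|v(x)-v(z)|$.

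Move the $d-1$ tangential coordinates of $x$, one after another, to either of the two neighbouring grid values. This produces boundedly many paths from $x$ to the vertices of $F$. Suppose that neither $x$ nor a corner of these paths lies in $X$. Then at each step one of the two available segments has no jump. So one path has no jump, and neither do the edges of $F$. Consequently

$$\max_z|v(x)-v(z)|\lesssim\rho\vartheta+\Psi(x),$$

where $\Psi(x)$ is the integral of $\psi$ over all these paths and edges.

Summed over all faces, the excluded points have expected area $\lesssim|X|/\rho$, and the expected integral of $\Psi$ is $\lesssim\int\psi$. The faces $F$ under consideration have expected area $\lesssim E$. By (18) the jumps on faces have expected area $\lesssim\varepsilon E$.

We have shown that $\mathbb E\,\mathcal M(g+s)\le(1+C\varepsilon)E$. The part of $J_v$ within $\varepsilon\rho$ of the faces has expected area $\lesssim\varepsilon E$, and (19) bounds the other jumps of $s$ in the open cells. Since $\mathcal M(g+s)-E\ge0$, Markov's inequality gives property 3. $\square$

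**Proposition 7.** *Let $N\ge2$ and $\varepsilon^2\lambda\le N\le8\varepsilon^{-2}\lambda$. Let $f:\mathbb T\to[0,1]$ be constant on the boxes of a product grid with $\lesssim1$ hyperplanes per unit length in each direction. Then in time $C_\varepsilon N^d(\log N)^{C_\varepsilon}$ one can find $u$ with $\mathbb E\,\mathcal M(u)\le(1+C\varepsilon)E$.*

*Proof.* Rescale with a suitable $\kappa\le C_\varepsilon$ and subtract the mean of $f$. We may then assume that $N$ is a scale, $|f|\le\varepsilon$, $\int f=0$, and all the scales in Proposition 6 are at least $2/\varepsilon$. The numbers $\rho$, $\lambda$ and $N$ are comparable up to $C_\varepsilon$. Put $V=\int f^2$. By (2),

$$E\le V\le C_\varepsilon NE. \tag{20}$$

We may assume $V>0$. Let $\rho$ be the scale of Proposition 6, let $T=(E/\rho^d)^{1/2}$, and let $c=c(d,\varepsilon)$ be small. By (20), one of the numbers $\tau=2^{-j}c(V/\rho^d)^{1/2}$, $0\le j\le C_\varepsilon\log N$, lies in $[cT,2cT)$. All of them are at most $\varepsilon$.

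If $\tau\le t_0$, choose $t\in[t_0,2t_0]$ to be a multiple of $\tau$. If $\tau>t_0$, choose $t=t_0$. In this second case $E\ge t_0^2\rho^d/(4c^2)$, so for small $c$ all faces together have area at most $\varepsilon E$.

Take a shift for which Proposition 6 provides $g$ and $s$. Round the vertex values of $g$ to $\tau\mathbb Z$, obtaining $g'$. Then

$$\int|g'-g|^2+\alpha\int|\nabla(g'-g)|^2\le C_\varepsilon c^2E\le\varepsilon^2E.$$

In the first case property 2 shows that rounding creates no jumps. In the second case jumps on faces are negligible. So $\mathcal M(g'+s)\le(1+C\varepsilon)E$.

On each cell $Q$ write $g'+s=\gamma_Q+s_Q$, where $\gamma_Q$ is $g'$ minus its value at one vertex. The bound on the gradient gives $|\gamma_Q|\lesssim T$.

We now define boundary data $b_Q$. In the second case put $b_Q=0$. In the first case, for each tile of $\partial Q$ let $R\subset Q$ be the cube of side $\varepsilon\rho$ resting on it. If $s_Q$ takes a value $a$ on at least three quarters of $R$, put $b_Q=a$ on the tile. Otherwise put $b_Q=0$ there; in this situation $\nu_s(R^\circ)\gtrsim(\varepsilon\rho)^{d-1}$. Using (3) and property 3, we have in both cases

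$$\sum_Q\mathcal H(\partial Q\cap\{s_Q\ne b_Q\})\lesssim\varepsilon E. \tag{21}$$

A value $a$ chosen in this way lies in $\tau\mathbb Z$. By Chebyshev's inequality $|f-a|\le C_\varepsilon T$ on more than half of $R$. So $a$ is within $C_\varepsilon\tau$ of a median of $f$ on $R$.

Thus, given $\rho$, $\tau$ and the shift, the collection $(\gamma_Q,b_Q)_Q$ belongs to a computable family of at most $C_\varepsilon$ collections. We keep only those bounded by $C\varepsilon$, as ours is.

The algorithm tries every $\rho$ and $\tau$, draws a shift, and goes through this family. On each cell it applies Theorem 3 to $b_Q$ and to the averages $\bar F$ of $F=f-\gamma_Q$ over the unit cubes of the cell, obtaining $\tilde s_Q$. It then computes the energy of the function equal to $\gamma_Q+\tilde s_Q$ on each cell, and keeps the best one.

For any partition $s'$ with $|s'|\lesssim\varepsilon$, applying (3) in each unit cube gives

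$$\Big|\int_Q|s'-F|^2-\int_Q|s'-\bar F|^2-\int_Q|F-\bar F|^2\Big|\lesssim\varepsilon^2\nu_{s'}(Q^\circ).$$

So the averaging is harmless. Changing from $s_Q$ to $\tilde s_Q$ can create jumps on the faces only where $s_Q\ne b_Q$ or $\tilde s_Q\ne b_Q$. The first set is bounded in (21), and the second is paid for in Theorem 3. By Markov's inequality, the right collection yields energy at most $(1+C\varepsilon)E$ with probability at least $\frac12$.

One run therefore succeeds with probability at least $\frac14$. Make $C_\varepsilon\log N$ independent runs, and return the best of their results and the zero function. The latter has energy $V$, so (20) gives the bound on the expectation. $\square$

We can now prove the main result.

**Theorem 4.** *For every $d\ge2$ and $\varepsilon>0$ there are a constant $C=C(d,\varepsilon)$ and a randomized algorithm with the following property. Given $n\ge2$, a function $f:(0,n)^d\to[0,1]$ constant on unit cubes, and parameters $1\le\alpha\le\infty$ and $\beta\ge1$, it uses at most $Cn^d(\log n)^C$ operations on real numbers and returns $u\in\mathrm{SBV}(\Omega)$ with*

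$$\mathbb E\,\mathcal M(u)\le(1+\varepsilon)\inf_{\mathrm{SBV}(\Omega)}\mathcal M.$$

*The output is piecewise polynomial on a polyhedral subdivision, composed with a quantizer when $\alpha$ is large.*

*Proof.* We normalize $\beta=1$. It suffices to obtain the factor $1+C\varepsilon$.

A problem on a cube reduces by even reflection to a problem on the torus of twice the side. Indeed, reflection multiplies the energy by $2^d$. Conversely, restricting a function on the torus to a random one of the $2^d$ copies of the cube divides its expected energy by at least $2^d$.

First let $\lambda\le n/\varepsilon^2$, and pass to the torus of side $2n$. If $2n\le4\varepsilon^{-2}\lambda$, apply Proposition 7. Otherwise we use shifting in the manner of Baker [6]. Divide the torus by a uniformly shifted grid into equal cubes of side between $\varepsilon^{-2}\lambda$ and $2\varepsilon^{-2}\lambda$. Enlarge each cube by $\lambda/\varepsilon$ on every side, obtaining cubes $R_j$. Restricting a minimizer, we see that the minimal energies on the $R_j$ have expected sum at most $(1+C\varepsilon)E$. Reflection and Proposition 7 give near minimizers $u_j$ on the $R_j$ within the allowed total time.

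Put $u=\sum\chi_ju_j$, where $(\chi_j)$ is a partition of unity made of products of piecewise linear functions of one variable. The transitions have width $\lambda$ and begin at a common random distance from the grid hyperplanes, uniform in $[0,\lambda/\varepsilon-\lambda]$. We have $J_u\subset\bigcup J_{u_j}$ and

$$\nabla u=\sum\chi_j\nabla u_j+\sum(u_j-f)\nabla\chi_j,\qquad\alpha|\nabla\chi_j|^2\lesssim1.$$

So in the transition zone the energy of $u$ is at most $C$ times the sum of the energies of the $u_j$ there. Elsewhere $u$ coincides locally with one $u_j$. A given point lies in the transition zone with probability $\lesssim\varepsilon$. Hence $\mathbb E\,\mathcal M(u)\le(1+C\varepsilon)E$.

Now let $\lambda>\lambda':=n/\varepsilon^2$, which includes $\alpha=\infty$. Solve the problem with the parameter $\lambda'^2$, whose infimum is no larger than the given one. Let $u'$ be the result and $E'$ its energy for that parameter. Take $t=\lambda'^{-1/2}$ and a uniform point $z\in\Omega$, and put

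$$u=u'(z)+q\big(u'-u'(z)\big).$$

Then $\nabla u=0$. By (2),

$$\mathbb E\int\min(|u'-u'(z)|^2,t^2)\lesssim(n^2/\lambda'^2+t^2n)E'\lesssim\varepsilon^2E'.$$

So $\mathbb E\int|u-u'|^2\lesssim\varepsilon^2E'$, and the set $\{|u'-u'(z)|\ge t/4\}$ has expected measure $\lesssim\varepsilon^2\lambda'E'$. By (5) and the Cauchy–Schwarz inequality, the new jumps have expected area

$$\lesssim\lambda'^{1/2}\,(\varepsilon^2\lambda'E')^{1/2}\,(E'/\lambda'^2)^{1/2}=\varepsilon E'.$$

Thus, given $u'$, we have $\mathbb E\,\mathcal M(u)\le(1+C\varepsilon)E'$. Averaging over $u'$ completes the proof. $\square$

REMARK: For arbitrary $\alpha,\beta>0$, subdivide each pixel into $\kappa^d$ pixels, where $\kappa=\lceil\max(1,\alpha^{-1/2},\beta^{-1})\rceil$. In the new units the parameters are $\kappa^2\alpha\ge1$ and $\kappa\beta\ge1$, so Theorem 4 applies with $\kappa n$ in place of $n$. Also, since $\mathcal M(u)\ge\inf\mathcal M$, Markov's inequality shows that $\mathcal M(u)\le(1+\sqrt\varepsilon)\inf\mathcal M$ with probability at least $1-\sqrt\varepsilon$.
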